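# LINEARIZING GEOMETRIC PROGRAMS WITH RANDOM WEIGHTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Duffin reduced a geometric program to a linear program by means of weights which are read off from the solution. This paper asks what can be achieved when the weights are chosen blindly, without reference to the coefficients or the exponents. Each term is divided by its weight, and each posynomial is replaced by the largest of its quotients. The result is a linear program with one inequality per term.

Consider a posynomial with $n$ terms in $m$ variables which has infimum $M>0$ under monomial constraints, and let the weights be uniformly distributed on the simplex. It is proved that, for every $x>1$, the solution of the linear program (of least norm, in case of ties) has cost at most $xM$ with probability at least $(1-1/x)^m$. Hence the expected ratio of $M$ to the cost is at least $1/(m+1)$, however many terms there are. For $n>m$ no blind distribution of weights guarantees a larger expected ratio, and the best fixed weights guarantee only $1/n$. The proof also gives a sharp probability bound for the maximum of several posynomials. For consistent programs with posynomial constraints and positive infimum it gives probability bounds, independent of $n$, on the cost and on the violation of the constraints.

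## 1. Introduction

Duffin [1] condensed each posynomial of a geometric program to a weighted geometric mean, and so obtained a linear program. For a superconsistent program with a minimum point he showed that suitable weights preserve the minimum. Those weights are the shares of the terms at the minimum point, so they are known only after the program has been solved. The question treated here is how much is lost if the weights are chosen without looking at the program.

With the geometric mean everything can be lost, since a nonconstant monomial has infimum zero. However, a weighted arithmetic mean also lies below the largest of the quantities averaged. This bound too leads to a linear program, and Duffin's weights make it exact. With equal weights it is the familiar replacement of a sum of $n$ terms by the largest term, which loses a factor $n$.

Random weights do much better. For one posynomial in $m$ variables with positive infimum, weights uniform on the simplex have an expected efficiency of at least $1/(m+1)$. This is Corollary 1. For $n>m$, Theorem 4 shows that $1/(m+1)$ is exactly the best guarantee of any blind choice of weights in this linear program, while $1/n$ is the best guarantee of a fixed choice. The positive results all follow from Theorem 1, which compares the solution of the linear program, term by term, with an arbitrary point. Theorems 2 and 3 apply it to several posynomials. Neither superconsistency nor a bound on the data is assumed.

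Posynomial constraints can be approximated closely by larger linear systems with auxiliary variables; see Ben-Tal and Nemirovski [2] and Hsiung, Kim and Boyd [3]. The program studied here keeps the original exponent matrix, and only its right side is random. For a program of this form I know of no earlier guarantee for general posynomials which is independent of $n$.

Division by exponential random variables is a classical device for turning a sum into a maximum, and it underlies the perturbation method of Papandreou and Yuille [4]. The closest earlier result appears to be that of Woodruff and Zhang [5]. Building on a sketch of Andoni, they used this device to reduce $\ell_\gamma$ regression to linear programming. For $\gamma>2$ their embedding has distortion $O((m\log m)^{2/\gamma})$, and this is the factor which it gives directly for regression. Corollary 3 gives the factor $(2m)^{1/\gamma}$ with probability at least one half, although it does not reduce the number of rows as their method does.

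The proof draws on the theory of randomly sampled constraints, due to Clarkson [6], Gärtner and Welzl [7], and Campi and Garatti [8]. In particular, Lemma 5 adapts the gamma-type identities of Møller and Zuyev [9], [10], and the part of Theorem 1 which concerns the constraints alone is a Poisson form of the bound in [8]. Two further steps produce the sharp bound for the objective. The first, Lemma 3, shows that the solution of the weighted program is distributed like the last surviving point of a random sequence of cuts. The second is to condition on those cuts which exclude the point of comparison.

The tools used without proof are Helly's theorem, the area formula for Lipschitz maps [11, §3.2], and the Mecke formula for Poisson processes, which is stated in Section 3.

## 2. Definition of the weighted program.

Let $m\ge1$, let $t_1,\dots,t_m$ be positive variables, and put $z_j=\log t_j$. The terms are

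$$u_i(z)=c_i\,t_1^{a_{i1}}\cdots t_m^{a_{im}}=c_i e^{a_i\cdot z},\qquad i=1,\dots,n, \tag{1}$$

with $c_i>0$ and real exponents. The indices are divided into nonempty blocks $[0],[1],\dots,[p]$, where $[0]=\{1,\dots,r\}$ and $p=0$ is allowed. The posynomial $g_k$ is the sum of the terms in block $[k]$. Monomial constraints are already linear in $z$, so they may be kept apart. They define a nonempty polyhedron $K$, which may be the whole space.

**Primal Program A.** Minimize $g_0(z)$ for $z\in K$, subject to $g_k(z)\le1$ for $k=1,\dots,p$.

A program is *consistent* if some point satisfies its constraints. The infimum of A is denoted by $M_A$.

If positive weights $w_i$ have sum one on block $[k]$, then

$$\prod_{i\in[k]}(u_i/w_i)^{w_i}\ \le\ g_k\ \le\ \max_{i\in[k]}\,u_i/w_i. \tag{2}$$

The left side is Duffin's condensation. Its infimum over $\mathbb R^m$ is zero unless $\sum w_ia_i=0$. For any given distribution of weights, this equation has probability zero for almost all exponents, by Fubini's theorem. The right side of (2) is therefore used instead.

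**Weighted Program L(w).** Given positive numbers $w_1,\dots,w_n$, minimize $\max_{i\le r}u_i(z)/w_i$ for $z\in K$, subject to $u_i(z)\le w_i$ for $i>r$.

This is the linear program of minimizing $v$ subject to $z\in K$ and

$$a_i\cdot z-v\le\log(w_i/c_i)\quad(i\le r),\qquad a_i\cdot z\le\log(w_i/c_i)\quad(i>r). \tag{3}$$

The *solution* $z^*$ of L(w) is its minimum point of least Euclidean norm. It does not change when $w_1,\dots,w_r$ are multiplied by a common positive factor.

Suppose that A has a minimum point $z'$, and take Duffin's weights $w_i=u_i(z')/g_k(z')$ for $i\in[k]$. Then (2) shows that $z'$ is a minimum point of L(w), with value $M_A$. Thus the linearization is exact when the solution is known.

**Lemma 1.** *If A is consistent and $M_A>0$, then L(w) has a minimum point whenever it is consistent.*

**Proof.** Otherwise the linear program (3) is unbounded. Then $K$ has a recession direction $h$ with $a_i\cdot h<0$ for $i\le r$ and $a_i\cdot h\le0$ for $i>r$. Moving in this direction from a feasible point of A preserves the constraints and sends $g_0$ to zero. This contradicts $M_A>0$. ∎

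The next two sections do not use the special form (1). They assume only the following.

**Condition C.** The set $K\subset\mathbb R^m$ is nonempty, closed and convex. The $u_i$ are finite, nonnegative, convex functions on $\mathbb R^m$, and $g_0>0$ on $K$. Every consistent program L(w) has a minimum point.

Let $E_1,\dots,E_n$ be independent exponential variables of mean one. The *exponential weights of rate $s$* are $w_i=E_i/s$. When $p=0$ the rate is immaterial, and these weights are equivalent to weights uniformly distributed on the simplex. The symbol $\Gamma_j$ denotes a variable distributed as a sum of $j$ independent exponential variables of mean one.

## 3. Random cuts.

A *cut* is a triple $(i,x,\tau)$. It stands for the inequality $u_i(z)\le x$, imposed at time $\tau$. The number $x>0$ is its *level*, and the cut is *tight* at $z$ if $u_i(z)=x$.

Define a measure $\lambda$ on cuts as follows. For $i\le r$ it is $dx\,d\tau$ on $x>0$, $\tau>0$. For $i>r$ it is $s\,dx$ on $x>0$, with $\tau=0$. Let $\Pi$ be a Poisson process of cuts with intensity $\lambda$.

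The Mecke formula [12, Theorem 4.4] holds for any Poisson process with $\sigma$-finite intensity. It states that, for measurable $\psi\ge0$,

$$\mathbb E\sum\psi(\kappa_1,\dots,\kappa_j,\Pi)=\int\mathbb E\,\psi(\kappa_1,\dots,\kappa_j,\Pi\cup\{\kappa_1,\dots,\kappa_j\})\,d\lambda^j, \tag{1}$$

where the sum runs over ordered $j$-tuples of distinct points of $\Pi$.

Every set of cuts considered below has finitely many members in any bounded range of levels and times, and no two members with the same positive time. The process $\Pi$ has these properties almost surely.

Say that $z$ is *$i$-better* than $z'$ if either $u_i(z)<u_i(z')$, or $u_i(z)=u_i(z')$ and $|z|<|z'|$. A point of a set is *$i$-best* if the set has no $i$-better point. A convex set has at most one $i$-best point, since the midpoint of two would be better.

A set of cuts *stops at* $(\kappa,\hat z)$ if it contains $\kappa=(i,x,T)$ with $T>0$, and

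- $\hat z$ is the $i$-best among the points of $K$ satisfying all its cuts earlier than $T$;
- $u_i(\hat z)>x$.

Thus $\kappa$ is the first cut to make the system inconsistent, and $\hat z$ is the surviving point which comes nearest to satisfying it. A set of cuts stops in at most one way.

Let $Q$ be the set of points of $K$ satisfying the cuts of time zero, and suppose that $Q$ is nonempty. For a positive vector $X=(X_1,\dots,X_r)$ put

$$V(X)=\min_{z\in Q}\max_{i\le r}\frac{u_i(z)}{X_i},\qquad C(X)=\{z\in Q:\ u_i(z)\le X_i\text{ for }i\le r\}. \tag{2}$$

By Condition C the minimum exists and is positive. The set $C(X)$ is nonempty exactly when $V(X)\le1$, and its point of least norm is then denoted by $z(X)$.

The function $V$ is nonincreasing in each variable, and $V(\alpha X)=V(X)/\alpha$. It follows that $\log V$ is a Lipschitz function of $\log X$.

**Lemma 2.** *Almost surely, if $Q$ is nonempty then $\Pi$ stops, and $\hat z=z(Y)$ for a vector $Y$ with $V(Y)=1$. The same holds for any Poisson process whose intensity lies between two positive multiples of $\lambda$.*

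**Proof.** For $i\le r$ let $X_i(\tau)$ be the lowest level of a cut of index $i$ imposed up to time $\tau$. Almost surely every $X_i(\tau)$ tends to infinity as $\tau\to0$ and to zero as $\tau\to\infty$. On a compact interval of positive times the vector $X(\tau)$ changes finitely often, one coordinate at a time. Hence there is a first time $T>0$ with $V(X(T))>1$. Let $(i,x,T)$ be the cut imposed at that time.

Obtain $Y$ from $X(T-)$ by lowering coordinate $i$ to the least value for which $V\le1$. By continuity this value exists, $V(Y)=1$, and $Y_i>x$. The minimum of $u_i$ under the cuts earlier than $T$ is then $Y_i$, and the set of minimum points is $C(Y)$. So the $i$-best point is $z(Y)$. ∎

For $i>r$ the lowest levels of the cuts are independent exponential variables of rate $s$. They may therefore serve as the weights $w_i$, and then $Q$ is the feasible set of L(w). Take $E_1,\dots,E_r$ independent of $\Pi$.

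**Lemma 3.** *Given the cuts of time zero, with $Q$ nonempty, the points $z^*$ and $\hat z$ have the same distribution.*

**Proof.** Write $E=(E_1,\dots,E_r)$ and $Y'=V(E)E$. Then $V(Y')=1$, and the minimum points of L(w) form the set $C(Y')$. Hence $z^*=z(Y')$, and it suffices to show that $Y$ and $Y'$ have the same distribution. For $r=1$ they are equal, so let $r\ge2$.

Consider the surface

$$Z=\{\log X:\ V(X)=1\}.$$

Every line in the direction $(1,\dots,1)$ meets $Z$ exactly once, and $Z$ is a Lipschitz graph in that direction. Let $\sigma$ be its surface measure. Since $V$ is monotone, the unit normal $\nu$, defined almost everywhere, can be taken with nonnegative components. Put

$$f(y,T)=T^{r-1}\,y_1\cdots y_r\,e^{-T(y_1+\dots+y_r)}.$$

First consider $Y'$. The vector $\log E$ has density $E_1\cdots E_r\,e^{-(E_1+\dots+E_r)}$. Substitute $E=Ty$ with $\log y\in Z$. The element of volume for $\log E$ becomes $(\nu_1+\dots+\nu_r)\,d\sigma\,dT/T$. Thus for measurable $\phi\ge0$

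$$\mathbb E\,\phi(Y')=\int_0^\infty\!\!\int_Z\phi(y)f(y,T)\,(\nu_1+\dots+\nu_r)\,d\sigma\,dT. \tag{3}$$

Next consider $Y$, and fix an index $i$. A line parallel to the $i$th axis meets $Z$ in an interval, possibly empty. Since $Z$ has volume zero, almost every such line meets it in at most one point.

Apply (1) with $j=1$ to the stopping cut $(i,x,T)$. For fixed $T$ the coordinates of $X(T-)$ are independent exponential variables of rate $T$. Call them $y_l$ for $l\ne i$. The logarithms of these $r-1$ coordinates have density

$$\prod_{l\ne i}Ty_l\,e^{-Ty_l},$$

and they determine a line parallel to the $i$th axis. If the line misses $Z$, a cut of index $i$ cannot stop the process at time $T$. If it meets $Z$ in the single point $\log y$, the cut stops the process exactly when

$$x<y_i\le X_i(T-),$$

and in that case $Y=y$. Integration over $x$ gives the factor $y_i$, and the second inequality has probability $e^{-Ty_i}$. The product of all these factors is $f(y,T)$.

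Projection of $Z$ along the $i$th axis has Jacobian $\nu_i$. The area formula therefore gives

$$\mathbb E\,[\phi(Y);\ \text{the stopping cut has index }i]=\int_0^\infty\!\!\int_Z\phi(y)f(y,T)\,\nu_i\,d\sigma\,dT. \tag{4}$$

Summing (4) over $i$ gives the right side of (3). ∎

## 4. The comparison theorem.

**Lemma 4.** *Suppose that a set of cuts stops at $(\kappa,\hat z)$, where $\kappa=(i,x,T)$. Then it contains at most $m$ cuts, earlier than $T$ and tight at $\hat z$, such that $\hat z$ is the $i$-best point of $K$ under these cuts alone.*

**Proof.** Let $B$ be the set of points of $K$ which are $i$-better than $\hat z$. By convexity of $u_i$ and of the norm, $B$ is convex. For the same reason, if $z\in B$ then the segment from $z$ to $\hat z$, with $\hat z$ omitted, lies in $B$.

The earlier cuts which are not tight all hold in one neighborhood of $\hat z$, because only finitely many of them have level below any given bound. Suppose that some $z\in B$ satisfied all the earlier tight cuts. Then points of the segment near $\hat z$ would satisfy every earlier cut, contrary to the definition of $\hat z$.

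Hence $B$ and the finitely many convex sets defined by the earlier tight cuts have empty intersection. By Helly's theorem some $m+1$ or fewer of these sets have empty intersection. One of them must be $B$, since the others contain $\hat z$. ∎

The cuts furnished by Lemma 4 will be called a *basis*.

Call a set of cuts *generic* if it has the following property: whenever a finite subset $\beta$ has an $i$-best point in $K$, for some $i\le r$, no cut outside $\beta$ is tight at that point. The cuts tight at a given point form a set of $\lambda$-measure zero. So the Mecke formula shows that the processes of Lemma 2 are almost surely generic. In a generic set which stops, the cuts tight at $\hat z$ are exactly those of a basis.

Now fix a point $z^0\in K$. Call a cut *inner* if $z^0$ violates it, and *outer* otherwise. The inner and outer cuts of $\Pi$ form independent Poisson processes $I$ and $O$. Let $F$ be the event that there is no inner cut of time zero. This is the event that $z^0$ is feasible for L(w), and

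$$\mathbb P(F)=\exp\Big(-s\sum_{k=1}^p g_k(z^0)\Big). \tag{1}$$

The amounts by which the terms at $z$ exceed those at $z^0$ are measured by

$$D_0(z)=\sum_{i\le r}\big(u_i(z)-u_i(z^0)\big)^+,\qquad D_1(z)=\sum_{i>r}\big(u_i(z)-u_i(z^0)\big)^+. \tag{2}$$

Let a set $\omega$ of cuts stop at $(\kappa,\hat z)$, at time $T$. Let $S(\omega)$ consist of the outer members of $\omega$ which are tight at $\hat z$, together with $\kappa$ if $\kappa$ is outer. Let $R(\omega)$ be the region of all possible outer cuts which are earlier than $T$ and are violated by $\hat z$. Its measure is

$$W(\omega)=\lambda(R(\omega))=T\,D_0(\hat z)+s\,D_1(\hat z). \tag{3}$$

Write $S$ and $W$ for $S(\Pi)$ and $W(\Pi)$.

**Lemma 5.** *On $F$, almost surely $|S|\le m$. Moreover, for each $\rho>0$, almost surely on $F$,*

$$\mathbb E\big[\rho^{|S|}e^{(1-\rho)W}\ \big|\ I\big]=1. \tag{4}$$

**Proof.** The tight cuts form a basis, so there are at most $m$ of them. This proves the first statement when the stopping cut $(i,x,T)$ is inner. If it is outer, then $u_i(z^0)\le x<u_i(\hat z)$. Hence $z^0$ is $i$-better than $\hat z$ and must violate a cut of the basis. At most $m-1$ cuts of the basis are then outer, and again $|S|\le m$.

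Suppose that $I\cup O$ is generic and stops, and let $\beta$ be a finite subset of $O$. Then $S(I\cup O)=\beta$ if and only if both of the following hold:

(i) $I\cup\beta$ stops, and $S(I\cup\beta)=\beta$;

(ii) no cut of $O$ lies in $R(I\cup\beta)$.

To see this, suppose first that $S(I\cup O)=\beta$. Then $I\cup\beta$ contains the stopping cut and a basis, so it stops at the same pair $(\kappa,\hat z)$. This gives (i). Statement (ii) holds because $\hat z$ satisfies all earlier cuts.

Conversely, suppose that (i) and (ii) hold, and let $I\cup\beta$ stop at $(\kappa,\hat z)$. By (ii), $\hat z$ satisfies every earlier cut of $O$. So $I\cup O$ stops at the same pair. A basis can be chosen within $I\cup\beta$, and by genericity no further cut is tight. Thus $S(I\cup O)=\beta$. In both directions $W(I\cup O)=W(I\cup\beta)$.

Let $\mathbb E_\rho$ denote expectation when the intensity of $O$ is multiplied by $\rho$. On $F$ the process still stops and is generic, almost surely. The cuts of $\beta$ lie outside $R(I\cup\beta)$, and for fixed $\beta$ the process $O$ misses this region with probability $e^{-\rho W(I\cup\beta)}$. The Mecke formula therefore gives

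$$\mathbb E_\rho\big[\phi(W);\ |S|=j\ \big|\ I\big]=\frac{\rho^j}{j!}\int\phi\big(W(I\cup\beta)\big)\,e^{-\rho W(I\cup\beta)}\,d\lambda^j(\beta). \tag{5}$$

The integral is over the $j$-tuples of outer cuts satisfying (i), a domain which does not depend on $\rho$. For $j=0$ the only candidate is the empty tuple, with mass one.

Apply (5) first with intensity factor one and $\phi(W)=e^{(1-\rho)W}$, and then with intensity factor $\rho$ and $\phi=1$. The integrals coincide, so

$$\mathbb E\big[\rho^je^{(1-\rho)W};\ |S|=j\ \big|\ I\big]=\mathbb P_\rho\big(|S|=j\ \big|\ I\big).$$

Summation over $j$ proves (4). ∎

**Theorem 1.** *Assume Condition C. Let $z^0\in K$, and let the weights be exponential of rate $s$. Conditionally on $F$, the solution $z^*$ can be realized on a probability space with two variables $\Gamma_1$ and $\Gamma_m$, independent of each other, such that*

$$\Gamma_1\,\frac{D_0(z^*)}{g_0(z^0)}+s\,D_1(z^*)\ \le\ \Gamma_m. \tag{6}$$

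*In particular, for every $y>0$,*

$$\mathbb P\big(D_0(z^*)\le y\,g_0(z^0)\ \big|\ F\big)\ \ge\ \Big(\frac y{1+y}\Big)^m,\qquad \mathbb E\big[D_1(z^*)\ \big|\ F\big]\le\frac ms. \tag{7}$$

*If $p=0$, the event $F$ is certain.*

**Proof.** The event $F$ is determined by the cuts of time zero. By Lemma 3 it is therefore enough to treat $\hat z$, and we work conditionally on $F$.

Inner cuts arrive at the rate $\sum_{i\le r}u_i(z^0)=g_0(z^0)$. Let $T_0$ be the time of the first, and put $\Gamma_1=g_0(z^0)T_0$. This variable is exponential of mean one and is determined by $I$. Since $z^0$ satisfies all cuts earlier than $T_0$, the stopping time satisfies $T\ge T_0$.

Define $\Gamma_m$ by adding to $W$ a further $m-|S|$ exponential variables of mean one, independent of each other and of $\Pi$. For rational $\rho\ge1$, Lemma 5 gives

$$\mathbb E\big[e^{-(\rho-1)\Gamma_m}\ \big|\ I\big]=\mathbb E\big[e^{(1-\rho)W}\rho^{|S|-m}\ \big|\ I\big]=\rho^{-m}.$$

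By uniqueness of Laplace transforms, $\Gamma_m$ has the required distribution and is independent of $I$. Hence it is independent of $\Gamma_1$. By (3),

$$T_0D_0(\hat z)+sD_1(\hat z)\le W\le\Gamma_m,$$

which is (6). Finally $\mathbb E\,\Gamma_m=m$ and

$$\mathbb P(\Gamma_m\le y\Gamma_1)=\mathbb E\,e^{-\Gamma_m/y}=\Big(\frac y{1+y}\Big)^m, \tag{8}$$

so (7) follows. ∎

## 5. Bounds for geometric programs.

The terms again have the form $c_ie^{a_i\cdot z}$, except in Corollary 3. Lemma 1 supplies Condition C.

**Theorem 2.** *Let $f_1,\dots,f_q$ be posynomials in $m$ variables, let $G=\max_kf_k$, and suppose that $M=\inf_KG>0$. Let $z^*$ be the solution of L(w) with $p=0$, $g_0=f_1+\dots+f_q$, and exponential weights. Then for every $x>1$*

$$\mathbb P\big(G(z^*)\le xM\big)\ \ge\ \Big(\frac{x-1}{x-1+q}\Big)^m. \tag{1}$$

**Proof.** For any $z^0\in K$,

$$G(z^*)\le G(z^0)+D_0(z^*),\qquad g_0(z^0)\le qG(z^0).$$

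Theorem 1 with $y=(x-1)/q$ gives (1) with $G(z^0)$ in place of $M$. Now let $G(z^0)$ decrease to $M$. The events in question decrease to the event in (1). ∎

The constraints $f_k\le1$ are subconsistent in the sense of [1] exactly when $M\le1$. In that case, if $M>0$, a single weighted program satisfies them all to within the factor $1+2mq$ with probability at least one half.

**Corollary 1.** *Let $g$ be a posynomial in $m$ variables with $M=\inf_Kg>0$, and let the weights be uniform on the simplex. Then for every $x>1$*

$$\mathbb P\big(g(z^*)\le xM\big)\ge\Big(1-\frac1x\Big)^m. \tag{2}$$

*Consequently*

$$\mathbb E\,\frac M{g(z^*)}\ \ge\ \frac1{m+1}. \tag{3}$$

**Proof.** Relation (2) is the case $q=1$ of (1). It says that $M/g(z^*)\ge a$ with probability at least $(1-a)^m$. Integration over $0<a<1$ gives (3). ∎

For example, with five variables the cost is within a factor ten of the infimum with probability greater than $0.59$, whether there are ten terms or a million.

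The next theorem treats program A directly, without advance knowledge of its value.

**Theorem 3.** *Suppose that A is consistent, $M_A>0$ and $p\ge1$. Let $0<\alpha<1/3$, and take exponential weights of rate $s=\alpha/p$. Then with probability at least $1-3\alpha$ the program L(w) is consistent and*

$$g_0(z^*)\le\Big(1+\frac m\alpha\Big)M_A,\qquad\sum_{k=1}^p\big(g_k(z^*)-1\big)^+\le\frac{mp}{\alpha^2}. \tag{4}$$

**Proof.** Choose $z^0$ feasible for A with $g_0(z^0)\le(1+\alpha/m)M_A$. Then $\mathbb P(F)\ge e^{-\alpha}\ge1-\alpha$.

Given $F$, Theorem 1 with $1+y=m/\alpha$ shows that $g_0(z^*)\le(m/\alpha)g_0(z^0)$ with probability at least $(1-\alpha/m)^m\ge1-\alpha$. This implies the first inequality in (4).

The sum in (4) is at most $D_1(z^*)$, whose conditional mean is at most $mp/\alpha$. By Markov's inequality the second inequality fails with conditional probability at most $\alpha$. ∎

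High accuracy can be obtained by using more inequalities in the same variables. The terms of the expanded power $g_k^N$ are, up to constant factors, the $N$th powers of Duffin's condensed monomials whose weights are multiples of $1/N$. The next result uses all of these condensations together, with random constants.

**Corollary 2.** *Under the hypotheses of Theorem 3, let $\varepsilon>0$ and let $N$ be an integer with*

$$N\ge\varepsilon^{-1}\log(1+mp/\alpha^2).$$

*Form the weighted program of Theorem 3 from the expanded powers $g_0^N,\dots,g_p^N$. It has $m+1$ variables and, apart from those defining $K$, at most $n^N$ inequalities. With probability at least $1-3\alpha$ it is consistent, $g_0(z^*)\le e^\varepsilon M_A$, and $g_k(z^*)\le e^\varepsilon$ for $k=1,\dots,p$.*

**Proof.** The powers define a consistent geometric program with infimum $M_A^N$ and at most $n^N$ terms. Apply (4) and take $N$th roots. ∎

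**Corollary 3.** *Let $1\le\gamma<\infty$, let $H$ be a real $n\times m$ matrix, and let $b\in\mathbb R^n$. Let $z^*$ be the point of least norm minimizing $\max_iE_i^{-1/\gamma}|(Hz-b)_i|$. Then for $x>1$, with probability at least $(1-1/x)^m$,*

$$\|Hz^*-b\|_\gamma\le x^{1/\gamma}\min_z\|Hz-b\|_\gamma.$$

*For $x=2m$ the probability is at least one half.*

**Proof.** If $Hz=b$ is solvable, then $z^*$ solves it. Otherwise the terms $u_i=|(Hz-b)_i|^\gamma$ have a positive sum. They satisfy Condition C with $p=0$, since L(w) is equivalent to a linear program which is bounded below. Apply Theorem 1 with $z^0$ a minimum point of the sum and $y=x-1$. ∎

## 6. The question of a better rule.

In this section $p=0$ and $K=\mathbb R^m$. A *blind rule* is any probability distribution for the positive weights in L(w). It may depend on $m$ and on the number of terms in each posynomial, but not on the coefficients or exponents. The weights need not be independent or identically distributed.

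One family of examples suffices to test such rules. Choose disjoint nonempty sets of indices $J_0,\dots,J_m$, and positive coefficients $c_i$ for their members. For $\eta>0$ put

$$u_i=c_i(t_1\cdots t_m)^{-\eta}\quad(i\in J_0),\qquad u_i=c_it_j\quad(i\in J_j,\ j\ge1). \tag{1}$$

Any remaining index receives the term $\eta t_1$. The largest term is bounded away from zero as a function of $t$, because either some $t_j\ge1$ or $t_1\cdots t_m<1$. Thus the infima below are positive.

**Lemma 6.** *Fix the weights, and put $b_j=\min_{i\in J_j}w_i/c_i$. As $\eta\to0$, the terms at the solution of L(w) satisfy*

$$u_i(z^*)\to c_i\,b_j/b_0\qquad(i\in J_j,\ 0\le j\le m), \tag{2}$$

*and the remaining terms tend to zero. At the point $t_1=\dots=t_m=\eta$, the terms of $J_0$ tend to $c_i$ and all other terms tend to zero.*

**Proof.** For small $\eta$ the remaining terms do not affect the objective of L(w), which is the largest of

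$$(t_1\cdots t_m)^{-\eta}/b_0,\quad t_1/b_1,\quad\dots,\quad t_m/b_m.$$

The geometric mean of these numbers, with weights proportional to $1,\eta,\dots,\eta$, is a constant $V$ given by

$$V^{1+m\eta}=b_0^{-1}(b_1\cdots b_m)^{-\eta}.$$

Their maximum is therefore at least $V$, with equality only if they are all equal. This happens exactly at $t_j=Vb_j$. There $u_i=c_ib_jV$ for $i\in J_j$, and $V\to1/b_0$. The last statement follows from $\eta^{-m\eta}\to1$. ∎

Define the *efficiency* of a blind rule as the infimum of $\mathbb E[M/g(z^*)]$ over all posynomials $g$ with $n$ terms in $m$ variables and with infimum $M>0$.

**Theorem 4.** *Let $n\ge m+1$.*

*(a) The greatest efficiency of a blind rule is $1/(m+1)$. The uniform distribution on the simplex attains it.*

*(b) The greatest efficiency of a fixed vector of weights is $1/n$.*

*(c) Let $m=1$. If a blind rule satisfies $\mathbb P(g(z^*)\le xM)\ge1-1/x$ for every such posynomial and every $x>1$, then its weights, normalized to have sum one, are uniform on the simplex.*

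**Proof.** Partition all the indices into $J_0,\dots,J_m$, and let the coefficients have sum one on each part. By Lemma 6, for every vector of weights,

$$\limsup_{\eta\to0}\frac M{g(z^*)}\le\frac{b_0}{b_0+\dots+b_m}. \tag{3}$$

For any blind rule the expectations of the $m+1$ ratios $b_j/(b_0+\dots+b_m)$ have sum one. Number the parts so that the smallest expectation belongs to $J_0$. Since $M/g(z^*)\le1$, Fatou's lemma and (3) show that the efficiency is at most $1/(m+1)$. Corollary 1 completes the proof of (a).

For (b), let $w$ be fixed. Let $J_0$ consist of one index of smallest weight, distribute the other indices among $J_1,\dots,J_m$, and take $c_i=w_i$. All the $b_j$ equal one. Thus $g(z^*)\to\sum w_i$, while $\limsup M\le\min w_i$, and the efficiency is at most $1/n$. Equal weights attain this value, because then for every $z$

$$g(z^*)\le n\max_iu_i(z^*)\le n\max_iu_i(z)\le n\,g(z).$$

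For (c), take $J_0=\{1\}$ and $J_1=\{2,\dots,n\}$, with coefficients of sum one on each. Put $U=b_0/(b_0+b_1)$. The hypothesis and (3) give $\mathbb P(U\ge a)\ge1-a$ for $0<a<1$. Interchanging the two parts gives the same inequality for $1-U$. Hence $U$ is uniform on $(0,1)$, and $\mathbb P(b_1>yb_0)=1/(1+y)$ for $y>0$.

Put $y_i=yc_i$. Since $y$ and the coefficients are arbitrary, for all positive $y_2,\dots,y_n$

$$\mathbb P(w_i>y_iw_1\text{ for }i=2,\dots,n)=\frac1{1+y_2+\dots+y_n}.$$

This determines the joint distribution of the ratios $w_i/w_1$. Exponential weights satisfy the same equation, which proves (c). ∎

**Theorem 5.** *Let $G$, $M$ and $z^*$ be as in Theorem 2, with the weights as specified below.*

*(a) For exponential weights, the probability bound of Theorem 2 cannot be increased for any $m$, $q$ and $x>1$.*

*(b) Let $d$ be a positive integer, and let a blind rule be given for $q$ posynomials, each with at least $1+md$ terms. Then there are coefficients and exponents for which $M>0$ and*

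$$\mathbb P\big(G(z^*)\le(1+md/2)M\big)\le3d/q. \tag{4}$$

**Proof.** Use the examples (1) with all $c_i=1$, and let $J_0$ contain one index from each posynomial. Lemma 6 gives $\limsup M\le1$.

For (a), let $J_1,\dots,J_m$ be single indices of $f_1$. Then $G(z^*)$ tends to $1+(b_1+\dots+b_m)/b_0$. Here $b_0$ is the least of $q$ independent exponential variables. So the limit is distributed as $1+q\Gamma_m/\Gamma_1$, with $\Gamma_1$ and $\Gamma_m$ independent. By equation (8) of Section 4, it is at most $x$ with exactly the probability stated in Theorem 2. Fatou's lemma now proves (a).

For (b), choose the sets at random, independently of the weights. Choose the member of $J_0$ in each posynomial uniformly and independently. Then choose $k$ uniformly from $1,\dots,q$. Finally fill $J_1,\dots,J_m$, each of size $d$, by drawing without replacement from the other indices of $f_k$.

Consider the index obtained at any one of these draws, together with the members of $J_0$ in the other $q-1$ posynomials. They form a uniform selection of one index from each posynomial, and the selection is independent of $k$. So the drawn index has strictly the smallest weight in this selection with probability at most $1/q$. It follows that

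$$\mathbb P(b_j<b_0)\le d/q,\qquad j=1,\dots,m.$$

By Markov's inequality, the probability that $b_j<b_0$ for at least $m/2$ values of $j$ is at most $2d/q$. Fix a choice of the sets for which this bound holds when only the weights are random. Outside the exceptional event, Lemma 6 gives

$$\lim_{\eta\to0} f_k(z^*)=1+d\,(b_1+\dots+b_m)/b_0>1+md/2.$$

The upper limit of the probability in (4) is therefore at most $2d/q$, and (4) holds for sufficiently small $\eta$. ∎

For $q\ge7$ take $d=\lfloor q/7\rfloor$. Theorems 2 and 5 then show that, when each posynomial has at least $1+md$ terms, the best factor which a blind rule can guarantee with probability one half is of order $mq$.

The exact best rule for $q>1$ is not determined here, nor is it decided whether Theorem 4(c) extends to $m>1$. The constants in Theorem 3 are not claimed to be the best possible.
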